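\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{ass}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\title{Inference in Difference-in-Differences without Independent Clusters: An Exact Test for Staggered Designs with Separable Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study difference-in-differences (DID) inference when neither the spatial nor the serial correlation is known. With $G$ adoption dates, we arrange the $2\times2$ DID comparisons in a cohort-by-date matrix. If the effect is constant and the errors are Gaussian with separable covariance, the signs of the null-centered eigenvalues of this matrix have a known distribution given their squares. This yields a test that is exact for every positive definite spatial and serial covariance matrix. The confidence set is bounded when $G\geq3$. For large $G$, its expected length is within a factor $O(\log G)$ of the interval that uses the true standard error, uniformly in both matrices. With large cohorts, the test is also asymptotically exact in a Gaussian factor model in which the common shocks share one serial covariance and the idiosyncratic shocks have another. Finally, we drop separability and constant effects. For log-concave errors with no lead-lag asymmetry, we give a conservative finite-sample interval whenever $G\geq2$, and we show that with $G=1$ no valid test has power tending to one as the effect grows.
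\end{abstract}

\noindent{\it Keywords:} spatial correlation; staggered adoption; exact test; linear factor model

\noindent{\it JEL Codes:} C12; C21; C23; C33

\section{Introduction}

Inference in difference-in-differences (DID) usually relies on some form of replication. Clustered standard errors leave serial correlation unrestricted and treat units as independent (Bertrand et al., 2004). Methods that allow for spatial correlation use a known distance between units, or a time series whose behavior is stable. Ferman (2023) studies the common situation in which neither is available. He shows, in a linear factor model, when ignoring spatial correlation leads to over-rejection, and he explains how shorter time frames can reduce the problem. This leaves open whether a valid and informative test exists when we know nothing about which units are correlated or about how shocks evolve.

We show that variation in treatment timing provides such a test. With $G$ adoption dates, let $M$ be the $G\times G$ matrix whose $(g,h)$ entry is the DID of cohort $g$ against the controls at the adoption date of cohort $h$. The mean of its diagonal is a standard short-difference estimator. It is also the mean of the eigenvalues of $M$. Our proposal is to use these eigenvalues in the role usually played by independent clusters.

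The main result (Proposition \ref{law}) assumes a constant effect and Gaussian errors whose covariance is the product of a spatial and a serial component. Both components are unknown positive definite matrices. We show that, under the null and given the squares of the centered eigenvalues, each pattern of their signs has probability proportional to the absolute Vandermonde determinant. No nuisance parameter remains. A weighted sign-change test is therefore exact for any number of units and periods. It requires no distance metric, stationarity, mixing, or random adoption dates.

The test is also informative. We prove a variance inequality for Vandermonde-weighted signs that holds for every configuration of eigenvalues (Proposition \ref{ineq}). It implies that, for large $G$, the expected length of the confidence set is $O(\log G)$ times the true standard error of the estimator, uniformly over both covariance matrices (Proposition \ref{length}).

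Ferman (2023) finds evidence that common shocks are more persistent than idiosyncratic ones, which violates separability. Section \ref{nonsep} gives two results for this case. First, in a Gaussian model with any number of factors that share a serial covariance, the test is asymptotically exact as cohorts grow. With at most $G-3$ factors, a version of it yields confidence sets of length $O_p(N^{-1/2})$. Second, if the errors have no lead-lag asymmetry, the textbook formula for the variance of a mean, applied to the eigenvalues, is conservative in expectation even with heterogeneous dynamic effects. For log-concave errors this gives a finite-sample interval whenever $G\geq2$, though with a very large critical value. Over the same class, reliable detection of large effects is impossible when $G=1$.

Section \ref{conclusion} gives recommendations. All proofs are in the Appendix.

\section{The Inference Problem}

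Section \ref{model} presents the model. Section \ref{existing} reviews existing methods and shows what cannot be done. Section \ref{exact} develops the test.

\subsection{A staggered DID model with spatial and serial correlation}\label{model}

We observe $N$ units over $T$ periods, with
\begin{equation}\label{eq:model}
Y_{jt}=\theta_j+\gamma_t+\alpha_{jt}d_{jt}+\eta_{jt},\qquad \E[\eta_{jt}]=0 .
\end{equation}
We condition on the treatment indicators $d_{jt}$, and treat the effects $\alpha_{jt}$ as fixed. Cohort $g\in\{1,\dots,G\}$ is treated from period $t_g$ onward, where $1<t_1<\dots<t_G\leq T$. Cohort $0$ is never treated. With bars denoting cohort averages, define
\[
M_{gh}=(\bar Y_{g,t_h}-\bar Y_{g,t_h-1})-(\bar Y_{0,t_h}-\bar Y_{0,t_h-1}),\qquad g,h=1,\dots,G .
\]
Then $M=P'YQ$ for known matrices $P$ and $Q$ of rank $G$, and
\[
M=\Theta+U,\qquad U=P'\eta Q .
\]
The entries below the diagonal are placebo comparisons, so $\Theta$ is upper triangular. Its diagonal entry $\alpha_g$ is the average effect on cohort $g$ at adoption. We write
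\[
\bar\alpha=\frac1G\sum_{g}\alpha_g,\qquad \hat\alpha=\frac1G\tr M,\qquad v=\var(\hat\alpha).
\]
Thus $\hat\alpha$ is unbiased for $\bar\alpha$. It is an equally weighted average of the on-impact estimators of Callaway and Sant'Anna (2021). We say that the effect is \emph{constant} if $\alpha_{jt}=\alpha$ for all $j$ and $t$. In that case $\Theta=\alpha I$.

The weakest restriction on the covariances that we use is the following.

\begin{ass}[no lead-lag asymmetry]\label{sym}\normalfont
The errors have finite variances, and $\E[\eta_{jt}\eta_{ks}]=\E[\eta_{js}\eta_{kt}]$ for all $j,k,s,t$.
\end{ass}

In spatial statistics this is called full symmetry (Gneiting, 2002). It holds in the linear factor model
\begin{equation}\label{eq:factor}
\eta_{jt}=\lambda_t\mu_j+\epsilon_{jt}
\end{equation}
if, given the loadings, the $F$ factor series and the $N$ idiosyncratic series have mean zero and are mutually uncorrelated at all leads and lags. The number of factors and the loadings are arbitrary. Each series may have its own nonstationary serial covariance. The assumption does exclude shocks that systematically reach some units before others.

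\subsection{Existing methods and the role of treatment timing}\label{existing}

Methods for few clusters, such as those of Ibragimov and M\"uller (2010) and Canay et al.\ (2017), need a known partition into approximately independent groups. Other methods relax independence by using a distance metric, or by using the stability of the errors over time.\footnote{For the first approach, see Conley (1999), M\"uller and Watson (2022), and Hounyo and Lin (2026). For the second, see Vogelsang (2012), Chernozhukov et al.\ (2021), and de Chaisemartin (2026). Guo et al.\ (2026) obtain finite-sample tests from exchangeability, and Athey and Imbens (2022) rely on random adoption dates. Alvarez et al.\ (2026) survey the related problem of few treated units.} The estimator of Pesaran (2006) can be applied when timing varies, but it restricts the number of factors (Ferman, 2023). Testing first for independence is not a general solution. With unknown separable Gaussian covariance, there is no nontrivial unbiased invariant test of independence across units (Hoff, 2016).

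The following simple observation shows why we need both a restriction on the covariances and variation in timing.

\begin{prop}\label{imposs}
Suppose the effect is constant. Let $\mathcal P$ be either (i) all centered Gaussian laws for $\eta$, with $G$ arbitrary, or (ii) those satisfying Assumption \ref{sym}, with $G=1$. Consider any test of $\alpha=\alpha_0$ that has level $\tau$ over $\mathcal P$. For every law in $\mathcal P$ and every $\kappa>0$, its power averaged over $\alpha\sim N(\alpha_0,\kappa^2)$ is at most $\tau$.
\end{prop}

In particular, the power cannot tend to one as $|\alpha-\alpha_0|\to\infty$. With a single adoption date, one factor can reproduce the treatment pattern. With $G$ dates the pattern has rank $G$, so reproducing it takes a coincidence among at least $G$ factors.

\subsection{An exact test}\label{exact}

\subsubsection{Setting}

From now on $G\geq2$. In this section we strengthen Assumption \ref{sym}.

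\begin{ass}[separable Gaussian errors]\label{sep}\normalfont
The effect is constant, and $\eta$ is Gaussian with $\cov(\eta_{jt},\eta_{ks})=\Sigma_{jk}\Omega_{ts}$ for unknown positive definite matrices $\Sigma$ and $\Omega$.
\end{ass}

Any pattern of correlation and heteroskedasticity across units is allowed, and so is any pattern over time. Model (\ref{eq:factor}) satisfies this covariance condition, for any $F$, when all the series have proportional serial covariances. The testing problem is unchanged if $M$ is replaced by $CMC^{-1}$ for an invertible $C$, which suggests working with eigenvalues.

To test $\alpha=\alpha_0$, let $x=(x_1,\dots,x_G)$ be the eigenvalues of $M-\alpha_0I$. They are almost surely distinct. Call each real eigenvalue, and each pair of complex conjugate eigenvalues, a \emph{block}. Let $\mathcal S(x)$ be the set of $s\in\{-1,1\}^G$ that are constant on blocks, and write $sx=(s_1x_1,\dots,s_Gx_G)$. Define
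\begin{equation}\label{eq:weights}
\Delta(x)=\prod_{i<j}|x_i-x_j|,\qquad w_x(s)=\frac{\Delta(sx)}{\sum_{s'\in\mathcal S(x)}\Delta(s'x)} .
\end{equation}
Functions of $x$ are always taken to be measurable and not to depend on the order of its entries.

\subsubsection{Null distribution}

\begin{prop}\label{law}
Suppose Assumption \ref{sep} holds and $\alpha=\alpha_0$. Then, for every bounded function $h$,
\begin{equation}\label{eq:law}
\E[h(x)]=\E\Big[\sum_{s\in\mathcal S(x)}w_x(s)\,h(sx)\Big].
\end{equation}
That is, given the squared eigenvalues, the sign patterns have the probabilities (\ref{eq:weights}), whatever $\Sigma$ and $\Omega$ are.
\end{prop}

The idea of the proof is as follows. After an unknown similarity transformation, $U$ becomes a matrix $X$ whose density depends only on $XX'$. We can reverse the sign of any block of eigenvalues while keeping $XX'$ fixed. The unknown density then cancels, and only a Jacobian remains.\footnote{The Jacobian is classical. For a matrix with iid normal entries, (\ref{eq:law}) can be read off the eigenvalue density of Lehmann and Sommers (1991) and Edelman (1997). Sums over eigenvalue signs also appear in work on singular values of Gaussian ensembles (Edelman and La Croix, 2015). We are not aware of an earlier use of this conditional law for inference.}

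For any real statistic $S$, define the $p$-value
\[
p_S(\alpha_0)=\sum_{s\in\mathcal S(x)}w_x(s)\,1\{S(sx)\geq S(x)\}.
\]
Its randomized version $\tilde p_S$ multiplies the terms with $S(sx)=S(x)$ by an independent uniform variable. The confidence set is $\mathcal C_S=\{\alpha_0:p_S(\alpha_0)>\tau\}$.

\begin{cor}\label{valid}
Under Assumption \ref{sep}, $\tilde p_S(\alpha)$ is uniform on $[0,1]$, and $\Pr(\alpha\in\mathcal C_S)\geq1-\tau$, for all $N$, $T$, $\Sigma$ and $\Omega$.
\end{cor}

We consider two statistics,
\[
S_1(x)=\Big|\sum_ix_i\Big|,\qquad S_2(x)=-\Delta(x),
\]
with confidence sets $\mathcal C_1$ and $\mathcal C_2$. The observed value of $S_1$ is $G|\hat\alpha-\alpha_0|$. The statistic $S_2$ rejects when the observed sign pattern is among the least likely ones.

For example, suppose $G=3$ and $x=(3,4,5)$. Then $\Delta(x)=2$, while reversing one sign gives $56$, $126$ or $72$. Both $p$-values equal $2/256$. A two-sided sign test with three equally weighted clusters cannot give a $p$-value below $1/4$.

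\subsubsection{Length of the confidence set}

Even when $U$ has iid entries, the eigenvalues spread over a disk whose radius is about $G$ times the standard error of their mean. Treating them as independent observations would therefore lose a factor of order $\sqrt G$. The weights avoid most of this loss, because they favor sign patterns whose sum is small.

\begin{prop}\label{ineq}
Let $x\in\mathbb C^G$ have distinct entries and be closed under conjugation. Then
\[
\sum_{s\in\mathcal S(x)}w_x(s)\Big(\sum_is_ix_i\Big)^2\leq\Big(\frac4\pi\log(6G)\Big)^2\max_i|x_i|^2 .
\]
\end{prop}

With equal weights, the left side could be of order $G\max_i|x_i|^2$. The inequality is deterministic, so it also applies when the null is false. Let $\hat\rho$ be the spectral radius of $M-\hat\alpha I$, and let $K=4\log(6G)/(\pi\sqrt\tau)$.

\begin{prop}\label{length}
Suppose Assumption \ref{sep} holds.
\begin{enumerate}
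\item[(a)] If $G\geq3$, then $\mathcal C_1$ is almost surely bounded.
\item[(b)] If $G>K$, then $\mathcal C_1$ is almost surely contained in the interval $\hat\alpha\pm K\hat\rho/(G-K)$. For all $\Sigma$ and $\Omega$, the expected length of this interval is at most
\[
\frac{2K(2G+1)}{G-K}\sqrt v .
\]
\end{enumerate}
\end{prop}

For fixed $\tau$, the cost of knowing neither covariance matrix is thus at most a factor $O(\log G)$ relative to knowing $v$. The bound in (b) is a statement about rates. At the 5\% level it applies only for $G\geq30$, whereas Corollary \ref{valid} applies for every $G$.

\begin{remark}\normalfont
The benchmark is the true standard error of $\hat\alpha$. When $(P'\Sigma P)(Q'\Omega Q)$ is proportional to $I$, $\hat\alpha$ is the generalized least squares estimator based on $M$. For other covariances, an estimator that uses $\Sigma$ and $\Omega$ can be much more precise.
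\end{remark}

\begin{remark}\normalfont
These results use only that $P$ and $Q$ remove the fixed effects and that $P'dQ=I$, where $d=(d_{jt})$. They therefore cover averages over longer windows between adoption dates. They also cover continuous or reversible treatments with a constant coefficient, with $G$ equal to the rank of the two-way demeaned treatment matrix.
\end{remark}

\begin{remark}\normalfont
Corollary \ref{valid} extends by conditioning to mixtures over $(\Sigma,\Omega)$, which include heavy-tailed errors. It also gives an exact test of any fully specified set of heterogeneous effects, after these are subtracted from the outcomes.
\end{remark}

\section{Shocks with Different Serial Correlations}\label{nonsep}

\subsection{Large cohorts}

We first let common and idiosyncratic shocks differ in persistence, and let the cohorts grow while the variance of the common shocks stays fixed. In the corresponding model with one adoption date, Ferman (2023) shows that clustered tests generally reject a true null with probability tending to one when treated and control units have different average loadings.

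\begin{ass}[large cohorts]\label{large}\normalfont
The effect is constant and (\ref{eq:factor}) holds with nonrandom loadings. The factor series are iid $N(0,\Omega_\lambda)$. The idiosyncratic series are iid $N(0,\Omega_\epsilon)$ and independent of the factors. Both matrices are positive definite. As $N\to\infty$, these matrices, $F$, the adoption dates, the cohort shares, and the cohort averages of the loadings stay fixed.
\end{ass}

\begin{prop}\label{manyunits}
Suppose Assumption \ref{large} holds, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] For every $F$ and every statistic $S$, $\Pr(\tilde p_S(\alpha)\leq\tau)\to\tau$.
\item[(b)] If $F\leq G-3$, the Lebesgue measure of $\mathcal C_2$ is $O_p(N^{-1/2})$.
\end{enumerate}
\end{prop}

The researcher does not need to know or estimate $F$. With few factors, at least $G-F$ eigenvalues of $M$ concentrate at $\alpha$, and $S_2$ detects this even though $\hat\alpha$ is generally inconsistent. With many factors, the same procedure remains valid. The set $\mathcal C_2$ need not be an interval. Part (a) is pointwise in the parameters, so it does not cover common shocks whose variance drifts to zero.

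\subsection{Factor-specific serial correlation and heterogeneous effects}

We now impose only Assumption \ref{sym} on the covariances, so common and idiosyncratic shocks may have any relative size. The usual estimator of the variance of a mean, applied to the eigenvalues of $M$ without taking moduli, is
\begin{equation}\label{eq:V}
\hat V=\frac{\tr[(M-\hat\alpha I)^2]}{G(G-1)}
=\frac{1}{G(G-1)}\Big[\sum_g(M_{gg}-\hat\alpha)^2+2\sum_{g<h}M_{gh}M_{hg}\Big].
\end{equation}
The first sum treats the cohorts as independent clusters. The second corrects for their correlation, by multiplying the two comparisons obtained when cohorts $g$ and $h$ exchange adoption dates. One of these two is always a placebo, so dynamic effects do not bias the product. Since $\hat V$ can be negative, we use the interval $\mathcal J(c)=\hat\alpha\pm c|\hat V|^{1/2}$. Below, $\|\cdot\|$ is the operator norm.

\begin{prop}\label{general}
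Suppose Assumption \ref{sym} holds, $G\geq2$, and $\tau\in(0,1/2)$.
\begin{enumerate}
\item[(a)] For arbitrary effects $\alpha_{jt}$,
\[
\E[\hat V]=v+\frac{\sum_g(\alpha_g-\bar\alpha)^2}{G(G-1)} .
\]
\item[(b)] If $\eta$ has a log-concave law and $c_\tau=16\tau^{-1}\log_2(1/\tau)$, then $\Pr(\bar\alpha\in\mathcal J(c_\tau))\geq1-\tau$ for arbitrary effects.
\item[(c)] Suppose the effect is constant and $\eta$ is Gaussian with covariance $\sum_l\Sigma^l_{jk}\Omega^l_{ts}$, a finite sum with all matrices positive semidefinite. Then $\E|\hat V|\leq5\omega^2/G$, where
\[
\omega^2=\frac1G\sum_l\tr(P'\Sigma^lP)\,\|Q'\Omega^lQ\| .
\]
\item[(d)] Suppose the effect is constant and $\eta$ is Gaussian. Along any sequence of models with $\|\var(\operatorname{vec}U)\|/(G^2v)\to0$, we have $\liminf\Pr(\alpha\in\mathcal J(\tau^{-1/2}))\geq1-\tau$.
\end{enumerate}
\end{prop}

With a constant effect, $\hat V$ does not depend on $\alpha$, so the test implied by (b) has power tending to one as $|\alpha-\alpha_0|\to\infty$. Combining this with Proposition \ref{imposs} gives a dichotomy. Over Gaussian errors satisfying Assumption \ref{sym}, a valid test with this property exists if and only if there are at least two adoption dates.

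In (c), $\omega$ involves the variances of the cohort contrasts but not their correlations. If $\omega$ is bounded, the interval shrinks at rate $G^{-1/2}$ however strong the spatial correlation is.

The constant $c_\tau$ exceeds 1,000 at the 5\% level, so (b) establishes possibility and is not meant for practical use. Its order in $\tau$ is optimal up to the logarithm. Indeed, take $G=2$ and $\eta_{jt}=Z_gd_{jt}$ for units in cohort $g$, with $Z_1,Z_2$ iid normal. With a constant effect, the $t$-ratio is then Cauchy, which forces $c\geq\cot(\pi\tau/2)$. Part (d) lowers the 5\% critical value to $4.48$ when there are many dates and no dominant shock.

\section{Recommendations \& Concluding Remarks}\label{conclusion}

When adoption is staggered and the source of spatial correlation is unknown, researchers can report $p_{S_1}$ for the null of no effect next to the usual clustered $p$-value. It requires only the cohort means, the eigenvalues of one $G\times G$ matrix, and a sum over at most $2^G$ sign patterns. If cohorts are large and a few common shocks are thought to dominate, Proposition \ref{manyunits} favors $S_2$. The statistic should be chosen before looking at the outcomes.

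Finite-sample exactness requires separability and a fully specified null. When separability or constant effects are in doubt, the second sum in (\ref{eq:V}) still estimates, under Assumption \ref{sym}, the covariances that clustering by cohort leaves out. We have not run simulations, and our bounds say little about power at small $G$ outside the large-cohort setting. We also do not know whether the logarithm in Proposition \ref{length} can be removed.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Alvarez, L., Ferman, B., and W\"uthrich, K. (2026). Inference with few treated units. arXiv:2504.19841.
\item Athey, S. and Imbens, G. (2022). Design-based analysis in difference-in-differences settings with staggered adoption. \emph{Journal of Econometrics}, 226.
\item Bertrand, M., Duflo, E., and Mullainathan, S. (2004). How much should we trust differences-in-differences estimates? \emph{Quarterly Journal of Economics}, 119.
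\item Bordenave, C., Chafa\"i, D., and Garc\'ia-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probability Theory and Related Fields}, 182.
\item Borodin, A., Gorin, V., and Guionnet, A. (2017). Gaussian asymptotics of discrete $\beta$-ensembles. \emph{Publications Math\'ematiques de l'IH\'ES}, 125.
\item Callaway, B. and Sant'Anna, P. (2021). Difference-in-differences with multiple time periods. \emph{Journal of Econometrics}, 225.
\item Canay, I., Romano, J., and Shaikh, A. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica}, 85.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Mathematical Research Letters}, 8.
\item Chernozhukov, V., W\"uthrich, K., and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. \emph{Journal of the American Statistical Association}, 116.
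\item Conley, T. (1999). GMM estimation with cross sectional dependence. \emph{Journal of Econometrics}, 92.
\item de Chaisemartin, C. (2026). Using pre-trends for inference in difference-in-differences. arXiv:2607.21312.
\item Edelman, A. (1997). The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. \emph{Journal of Multivariate Analysis}, 60.
\item Edelman, A. and La Croix, M. (2015). The singular values of the GUE (less is more). \emph{Random Matrices: Theory and Applications}, 4.
\item Ferman, B. (2023). Inference in difference-in-differences: How much should we trust in independent clusters? \emph{Journal of Applied Econometrics}, 38. arXiv:1909.01782.
\item Fradelizi, M. (2009). Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. \emph{Electronic Journal of Probability}, 14. arXiv:0807.0080.
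\item Gneiting, T. (2002). Nonseparable, stationary covariance functions for space-time data. \emph{Journal of the American Statistical Association}, 97.
\item Guo, W., Toulis, P., and Wang, Y. (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.
\item Hoff, P. (2016). Limitations on detecting row covariance in the presence of column covariance. \emph{Journal of Multivariate Analysis}, 152.
\item Hounyo, U. and Lin, J. (2026). Beyond Gaussian limits: Panel inference with spatially and serially dependent common effects. arXiv:2605.00709.
\item Ibragimov, R. and M\"uller, U. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics}, 28.
\item Lehmann, N. and Sommers, H.-J. (1991). Eigenvalue statistics of random real matrices. \emph{Physical Review Letters}, 67.
\item Mohanty, S. and Rajaraman, A. (2025). Eigenvalue bounds for random matrices via zerofreeness. arXiv:2509.25471.
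\item M\"uller, U. and Watson, M. (2022). Spatial correlation robust inference. \emph{Econometrica}, 90.
\item Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica}, 74.
\item Vogelsang, T. (2012). Heteroskedasticity, autocorrelation, and spatial correlation robust inference in linear panel models with fixed-effects. \emph{Journal of Econometrics}, 166.
\end{list}

\appendix
\section{Appendix}

\subsection{Proof of the main results}

\subsubsection{Proof of Proposition \ref{imposs}}

\begin{proof}
Let $Z$ be standard normal and independent of $\eta$. Data with effect $\alpha_0+\kappa Z$ and errors $\eta$ coincide with data with effect $\alpha_0$ and errors $\eta+\kappa Zd$. The latter errors are centered and Gaussian. If $G=1$, then $d_{jt}d_{ks}=d_{js}d_{kt}$, so they also inherit Assumption \ref{sym}. In both cases their law is in $\mathcal P$, and the average power is a null rejection probability.
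\end{proof}

\subsubsection{Proof of Proposition \ref{law} and Corollary \ref{valid}}

\begin{lem}\label{schur}
If a real $G\times G$ random matrix $X$ has a Lebesgue density of the form $f(XX')$, then its eigenvalues satisfy (\ref{eq:law}).
\end{lem}

\begin{proof}
Almost every matrix has distinct eigenvalues. For such a matrix, and all but finitely many real $a$, the blocks of $X+aI$ have distinct nonzero moduli. By Fubini's theorem, almost every matrix has this property too. Order the blocks by decreasing modulus, and let $\mathbf n=(n_1,\dots,n_m)\in\{1,2\}^m$ be their sizes. It suffices to prove (\ref{eq:law}) for $h\geq0$ on the set $\mathcal U_{\mathbf n}$ of matrices with a given $\mathbf n$.

Let $\mathcal R_{\mathbf n}$ be the set of block upper triangular matrices in $\mathcal U_{\mathbf n}$ whose $b$th diagonal block $R_{bb}$ has size $n_b$ and carries the $b$th block of eigenvalues. By the real Schur decomposition, each $X\in\mathcal U_{\mathbf n}$ equals $ORO'$ with $O$ orthogonal and $R\in\mathcal R_{\mathbf n}$. The invariant subspaces of $X$ determine $O$ up to right multiplication by a block diagonal orthogonal matrix. The change of variables formula (Edelman, 1997) is
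\begin{equation}\label{eq:schur}
\int_{\mathcal U_{\mathbf n}}\psi(X)\,dX=c_{\mathbf n}\int\!\!\int_{\mathcal R_{\mathbf n}}\psi(ORO')\,J(x)\,dR\,dO
\end{equation}
for $\psi\geq0$. Here $dO$ is Haar measure, $c_{\mathbf n}$ is a constant, $x$ is the spectrum of $R$, and $J(x)$ is the product of $|x_i-x_j|$ over pairs $i<j$ in different blocks.

To check the Jacobian, write $\Gamma=O'dO$. This matrix is antisymmetric, and its diagonal blocks can be taken to be zero. We have $O'dX\,O=dR+\Gamma R-R\Gamma$. For $c>b$, the $(c,b)$ block of this expression is $\Gamma_{cb}R_{bb}-R_{cc}\Gamma_{cb}$, plus terms in blocks of $\Gamma$ that lie farther below the diagonal. The differential is therefore block triangular. The map $\Gamma_{cb}\mapsto\Gamma_{cb}R_{bb}-R_{cc}\Gamma_{cb}$ has eigenvalues $x_i-x_j$, with $i$ in block $b$ and $j$ in block $c$. This gives $J$.

Let $\nu$ be the image of the measure $c_{\mathbf n}f(ORR'O')\,dR\,dO$ under the map to the spectrum. By (\ref{eq:schur}), the law of $x$ on $\mathcal U_{\mathbf n}$ is $J\,d\nu$. For $s$ constant on blocks, the map $R\mapsto R\operatorname{diag}(s)$ preserves $\mathcal R_{\mathbf n}$, Lebesgue measure, and $RR'$. It changes the spectrum from $x$ to $sx$. Hence $\nu$ is invariant under sign changes.

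The ratio $\Delta/J$ is the product of $|x_i-\bar x_i|$ over conjugate pairs, which is also invariant. So $w_x(s)=J(sx)/\sum_{s'}J(s'x)$. Writing $\bar h(x)=\sum_sw_x(s)h(sx)$, we obtain
\[
\int hJ\,d\nu=2^{-m}\int\sum_sh(sx)J(sx)\,d\nu=2^{-m}\int\bar h(x)\sum_sJ(sx)\,d\nu=\int\bar hJ\,d\nu ,
\]
where the last step uses the invariance of both $\bar h$ and $\nu$.
\end{proof}

\medskip
\begin{proof}[Proof of Proposition \ref{law}]
Under the null, $M-\alpha_0I=U=AZB$, where $Z$ has iid standard normal entries, $AA'=P'\Sigma P$, and $B'B=Q'\Omega Q$. Both $A$ and $B$ are invertible. The matrix $X=BUB^{-1}=BAZ$ has the same eigenvalues as $U$. Its density is proportional to $\exp\{-\frac12\tr[(BAA'B')^{-1}XX']\}$, so Lemma \ref{schur} applies.
\end{proof}

\medskip
\begin{proof}[Proof of Corollary \ref{valid}]
Let $h(x)$ be the probability that $\tilde p_S\leq\tau$ when the spectrum is $x$. Since $w_{sx}(s')=w_x(ss')$, all the spectra $sx$ produce the same reference distribution for $S$. The randomized $p$-value of a draw from a discrete distribution, computed against that distribution, is uniform. Hence
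\begin{equation}\label{eq:orbit}
\sum_sw_x(s)h(sx)=\tau .
\end{equation}
By (\ref{eq:law}), $\E[h(x)]=\tau$. The coverage claim follows from $p_S\geq\tilde p_S$.
\end{proof}

\subsubsection{Proof of Proposition \ref{ineq}}

\begin{proof}
Both sides are continuous in a common real shift of the $x_i$, because the denominator in (\ref{eq:weights}) is at least $\Delta(x)>0$. We may therefore assume that the $2G$ numbers $\pm x_i$ are distinct. We also normalize $\max_i|x_i|=1$. For each block $b$, write $s_b$ for its sign and $|b|$ for its size, and define
\[
\beta_b(z)=\prod_{i\in b}\frac{1+zx_i}{1-zx_i},\qquad \Psi(z)=\sum_sw_x(s)\prod_b\beta_b(z)^{s_b}.
\]
The rational function $\Psi$ has real coefficients. It is even, since $\beta_b(-z)=1/\beta_b(z)$ and $w_x(-s)=w_x(s)$. The latter symmetry also gives $\sum_{s:s_b=1}w_x(s)=1/2$.

\medskip\noindent\emph{Step 1: the residues of $\Psi$.}\footnote{Pairing configurations to control the residues of such an average is in the spirit of the Nekrasov equations of Borodin et al.\ (2017).} We claim that there are real numbers $a_b\in[-1/2,1/2]$ such that
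\begin{equation}\label{eq:residue}
\Psi=1+\sum_ba_b\,(\beta_b+\beta_b^{-1}-2).
\end{equation}
Fix $b$ and $i\in b$. Only terms with $s_b=1$ have a pole at $1/x_i$, and that pole is simple. So the residue of $\Psi$ there is the residue of $\beta_b$ multiplied by
\[
a_b=\sum_{s:s_b=1}w_x(s)\chi(s),\qquad \chi(s)=\prod_{j\notin b}\frac{x_i+s_jx_j}{x_i-s_jx_j}.
\]
For $s$ with $s_b=1$, let $s^*$ reverse all signs outside $b$. This changes only those factors of $\Delta(sx)$ that link $b$ to other blocks. The set $\{s_jx_j:j\notin b\}$ is closed under conjugation, so
\[
\chi(s^*)=1/\chi(s),\qquad w_x(s^*)=w_x(s)\,|\chi(s)|^{|b|}.
\]
In particular, $\sum_{s:s_b=1}w_x(s)|\chi(s)|^{|b|}=1/2$. This gives $|a_b|\leq1/2$, directly if $|b|=1$ and by the Cauchy--Schwarz inequality if $|b|=2$.

If $|b|=1$, then $\chi$ is real. If $|b|=2$, then $w_x(s^*)\chi(s^*)=w_x(s)\overline{\chi(s)}$. In both cases $a_b$ is real. Replacing $x_i$ by $\bar x_i$ conjugates $a_b$, so $a_b$ does not depend on the choice of $i\in b$.

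The two sides of (\ref{eq:residue}) now have the same residues at every $1/x_i$. Both are even, so the same holds at every $-1/x_i$. Their difference has no poles, is bounded at infinity, and vanishes at zero. This proves (\ref{eq:residue}).

\medskip\noindent\emph{Step 2: two bounds on $\Psi$.} Direct calculation gives
\[
\beta_b+\beta_b^{-1}-2=\frac{4z^2(\sum_{i\in b}x_i)^2}{\prod_{i\in b}(1-z^2x_i^2)} .
\]
For $|z|\leq1/2$, this has modulus at most $4/3$ if $|b|=1$, and at most $64/9$ if $|b|=2$. By (\ref{eq:residue}), $|\Psi(z)|\leq1+2G$ on that disk. For imaginary $z$, each $\beta_b(z)$ has modulus one and $\Psi(z)$ is real. Hence $\Psi(z)\in[-1,1]$ on the imaginary axis.

\medskip\noindent\emph{Step 3: the maximum principle.} Let $g(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|$, with the root chosen so that $g\geq0$. This is the Green function of the complement of $[-1,1]$. It is continuous and subharmonic on $\mathbb C$, vanishes on $[-1,1]$, equals $\operatorname{arccosh}\zeta$ for $\zeta\geq1$, and satisfies $g(\zeta)\leq\log(2|\zeta|+1)$.

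On the half disk $\{|z|<1/2,\ \operatorname{Re}z>0\}$, the function $g\circ\Psi$ is subharmonic. By Step 2, it vanishes on the diameter and is at most $\log(4G+3)\leq\log(6G)$. The bounded harmonic function $\frac4\pi\operatorname{Re}\arctan(2z)$ equals zero on the diameter and one on the arc, apart from the two corners. By the maximum principle,
\[
g(\Psi(z))\leq\frac4\pi\log(6G)\arctan(2z),\qquad 0<z<1/2 .
\]
Let $m_2$ be the second moment that we want to bound. Since $\sum_bs_b\log\beta_b(z)=2z\sum_is_ix_i+O(z^3)$, we have $\Psi(z)=1+2m_2z^2+O(z^4)$. Hence $g(\Psi(z))/z\to2\sqrt{m_2}$ as $z\downarrow0$, and $\sqrt{m_2}\leq\frac4\pi\log(6G)$.
\end{proof}

\subsubsection{Proof of Proposition \ref{length}}

\begin{proof}
(a) For large $|\alpha_0|$, the real parts of all the $x_i$ have the same sign. Only the two constant sign vectors then satisfy $S_1(sx)\geq S_1(x)$, so $p_{S_1}=2\Delta(x)/\sum_s\Delta(sx)$. The numerator does not depend on $\alpha_0$. If $G\geq3$ there are at least two blocks, and $\Delta(sx)\to\infty$ as $|\alpha_0|\to\infty$ for each nonconstant $s$. Hence $p_{S_1}\to0$.

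(b) If $p_{S_1}(\alpha_0)>\tau$, then Chebyshev's inequality and Proposition \ref{ineq} give
\[
G|\hat\alpha-\alpha_0|\leq K\max_i|x_i|\leq K(\hat\rho+|\hat\alpha-\alpha_0|).
\]
This proves the inclusion. It remains to show that $\E[\hat\rho]\leq(2G+1)\sqrt v$. We bound the spectral radius $\rho(U)$ through the characteristic polynomial, following Bordenave et al.\ (2022) and Mohanty and Rajaraman (2025).

Let $C=\operatorname{diag}(c_1,\dots,c_G)$ contain the singular values of $BA$. By the orthogonal invariance of $Z$, the spectrum of $U$ has the same law as that of $CZ$. Taking the variance of the trace gives $\sigma^2:=\sum_ic_i^2=G^2v$. Distinct principal minors of $Z$ are orthogonal in $L^2$, as one sees by reversing the sign of a row that appears in only one of them. A minor of order $k$ has second moment $k!$. Therefore, when $|z|^2=1/(2\sigma^2)$,
\[
\E|\det(I-zCZ)|^2=\sum_{k=0}^G|z|^{2k}\,k!\sum_{|\mathcal I|=k}\ \prod_{i\in\mathcal I}c_i^2\leq\sum_{k\geq0}(|z|\sigma)^{2k}=2 .
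\]
By Jensen's formula and Jensen's inequality, $|z|^2\rho(CZ)^2$ is at most the average of $|\det(I-zCZ)|^2$ over that circle. So $\E[\rho(U)^2]\leq4\sigma^2$. The result follows from $\hat\rho\leq\rho(U)+|\hat\alpha-\alpha|$.
\end{proof}

\subsection{Proofs for different serial correlations}

\subsubsection{Proof of Proposition \ref{manyunits}}

\begin{proof}
Let $\delta=N^{-1/2}$. Let $r\leq\min(F,G)$ be the rank of the matrix of cohort-minus-control average loadings, and put $k=G-r$. We can realize the matrices $U$ for all $N$ on one probability space as
\[
U_\delta=AZB+\delta E,\qquad E=A_eZ_eB_e .
\]
Here $A$ is $G\times r$ of rank $r$, and $B$, $A_e$, $B_e$ are invertible. The matrices $Z$ ($r\times G$) and $Z_e$ ($G\times G$) are independent with iid standard normal entries. If $r=0$ or $k=0$, the corresponding objects below are absent.

\medskip\noindent\emph{Step 1: the spectrum splits.} The matrix $L_1=ZBA$ is almost surely invertible, and $U_0A=AL_1$. So $\mathbb R^G$ is the direct sum of the range of $A$ and $\ker U_0=\ker(ZB)$. Choose $G\times k$ matrices $V$ and $W$, as functions of the row space of $Z$, such that $V$ spans this kernel, $W'A=0$, and $W'V=I$. Put $L_2=W'EV$.

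Let $\Pi_\delta$ be the spectral projection of $U_\delta$ for its $k$ eigenvalues near zero. As a contour integral of the resolvent, it is analytic in $(\delta,Z,Z_e)$ near any point with $\delta=0$ and $L_1$ invertible. Since $U_0\Pi_0=\Pi_0U_0=0$, the matrix $\delta^{-1}\Pi_\delta U_\delta\Pi_\delta$ is also analytic there. At $\delta=0$ it equals $\Pi_0E\Pi_0=VL_2W'$.

The spectrum of $U_\delta$ is therefore $(y_\delta,\delta u_\delta)$, where $y_0$ and $u_0$ are the spectra of $L_1$ and $L_2$. Each of these two spectra is almost surely simple. Let $\Phi_\delta(Z,Z_e)\in\mathbb R^G$ collect the coefficients of the monic polynomials with roots $y_\delta$ and $u_\delta$. It is locally analytic in $(\delta,Z,Z_e)$. We define it arbitrarily on the event, of vanishing probability, that the spectrum does not split in this way.

\medskip\noindent\emph{Step 2: convergence in total variation.} The map $Z\mapsto L_1$ is linear and onto. So is $Z_e\mapsto L_2$ for fixed $Z$. The map from a matrix to its characteristic polynomial is a submersion wherever the eigenvalues are simple. Hence $\Phi_0$ is a submersion almost everywhere.

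Near such a point, append coordinates to $\Phi_0$ to obtain a diffeomorphism on a small ball. Appending the same coordinates to $\Phi_\delta$ gives maps that converge to it in $C^1$, and that are diffeomorphisms for small $\delta$. By the change of variables formula, the images of any continuous density compactly supported in the ball converge in $L^1$. A partition of unity on a compact set of probability close to one then shows that the law of $(y_\delta,u_\delta)$ converges in total variation to that of $(y_0,u_0)$.

\medskip\noindent\emph{Step 3: the signs in the limit.} Condition on the row space of $Z$, and let the columns of $R$ be an orthonormal basis of it. Then $Z=HR'$, where the $r\times r$ matrix $H$ has density proportional to $|\det H|^k\exp\{-\frac12\tr H'H\}$, by the linear Blaschke--Petkantschin formula. Thus $L_1'=(R'BA)'H'$ satisfies the hypothesis of Lemma \ref{schur}. Under the same conditioning, $L_2$ is independent of $H$ and is a nondegenerate separable Gaussian matrix, so the proof of Proposition \ref{law} applies to it. Consequently, for bounded $h$,
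\begin{equation}\label{eq:product}
\E[h(y_0,u_0)]=\E\Big[\sum_{s,s'}w_{y_0}(s)\,w_{u_0}(s')\,h(sy_0,s'u_0)\Big].
\end{equation}

\medskip\noindent\emph{Step 4: part (a).} Let $h_\delta(y,u)\in[0,1]$ be the rejection probability of the randomized test at the spectrum $(y,\delta u)$. By Step 2, the null rejection probability is $\E[h_\delta(y_0,u_0)]+o(1)$. Apply (\ref{eq:product}) to $h_\delta$. The factors of $\Delta$ that link the two groups satisfy $|s_iy_{0i}-\delta s'_ju_{0j}|\to|y_{0i}|>0$, a limit that does not involve the signs. Hence, almost surely,
\[
w_{(y_0,\delta u_0)}(s,s')\to w_{y_0}(s)\,w_{u_0}(s').
\]
By dominated convergence, using the weights on the left in (\ref{eq:product}) changes the expectation by $o(1)$. With those weights, the sum equals $\tau$ by (\ref{eq:orbit}).

\medskip\noindent\emph{Step 5: part (b).} Now $k\geq3$. Fix $(Z,Z_e)$ outside a null set. The constants below may depend on it. Write $a=\alpha-\alpha_0$, so that $x=(a+y_\delta,a+\delta u_\delta)$. For small $\delta$, $u_\delta$ has the same block structure as $u_0$. Choose one of its blocks $b$, and $i\in b$. Reversing the sign of that block of $x$ multiplies $\Delta(x)$ by $|q(a)|^{|b|}$, where
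\[
q(a)=\prod_{j\leq k,\ j\notin b}\frac{2a+\delta(u_{\delta i}+u_{\delta j})}{\delta(u_{\delta i}-u_{\delta j})}\ \prod_{j\leq r}\frac{2a+\delta u_{\delta i}+y_{\delta j}}{\delta u_{\delta i}-y_{\delta j}} .
\]
Each pattern counted in $p_{S_2}$ has weight at most that of the observed pattern. So $p_{S_2}\leq2^G|q(a)|^{-|b|}$.

Suppose $a$ is at distance at least $D\delta$ from each of the $r+1$ distinct points $0,-y_{01}/2,\dots,-y_{0r}/2$. We have $y_\delta=y_0+O(\delta)$ and $k-|b|\geq1$. Hence there are $c,c'>0$ such that, for all large $D$ and small $\delta$,
\[
|q(a)|\geq c\,\frac{|a|}{\delta}\prod_{j\leq r}|a+y_{0j}/2|\geq c'D .
\]
The last step uses that at most one of the $r+1$ distances is below half the smallest gap between the points. For a large enough fixed $D$, all such $a$ are rejected. Thus $\mathcal C_2$ has measure at most $2(r+1)D\delta$ for all small $\delta$, almost surely. This implies (b).
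\end{proof}

\subsubsection{Proof of Proposition \ref{general}}

\begin{proof}
(a) Since $U=P'\eta Q$, Assumption \ref{sym} gives $\E[U_{gh}U_{hg}]=\E[U_{gg}U_{hh}]$. Summing over $g$ and $h$,
\[
\E[\tr U^2]=\E[(\tr U)^2]=G^2v .
\]
As $\Theta$ is triangular, $\tr\Theta^2=\sum_g\alpha_g^2$. Therefore
\[
G(G-1)\E[\hat V]=\E[\tr M^2]-G\,\E[\hat\alpha^2]=\sum_g\alpha_g^2+G^2v-G\bar\alpha^2-Gv ,
\]
which is the claim.

\medskip
(b) We may assume $v>0$. We use an inequality of Nazarov, Sodin and Volberg, in the form given by Fradelizi (2009, Corollary 4 of the arXiv version). If $q$ is a polynomial of degree at most $n$ in a log-concave random vector, then for $u>0$ and $t>1$,
\begin{equation}\label{eq:nsv}
\Pr(|q|\geq u\,\mathrm T_n(t))\leq\Pr(|q|\geq u)^{(t+1)/2},
\end{equation}
where $\mathrm T_n$ is the Chebyshev polynomial, so that $\mathrm T_1(t)=t$ and $\mathrm T_2(t)=2t^2-1$.

Take $q=\hat V$, and suppose $p=\Pr(|\hat V|<u)>0$. Integrating (\ref{eq:nsv}) gives
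\[
\E|\hat V|\leq u+4u\int_1^\infty te^{-p(t+1)/2}\,dt=\frac{u}{p^2}\big[p^2+e^{-p}(8p+16)\big]\leq\frac{16u}{p^2},
\]
because the bracket is decreasing on $[0,1]$. By (a), $\E|\hat V|\geq v$. Hence $\Pr(|\hat V|<u)\leq4\sqrt{u/v}$, a bound of the type obtained by Carbery and Wright (2001). In particular, $|\hat V|^{1/2}\geq\tau\sqrt v/8$ with probability at least $1-\tau/2$.

Next take $q=\hat\alpha-\bar\alpha$, $u=2\sqrt v$ and $t=\log_2(1/\tau)$. Chebyshev's inequality and (\ref{eq:nsv}) give $\Pr(|\hat\alpha-\bar\alpha|\geq2t\sqrt v)\leq2^{-(t+1)}=\tau/2$. Outside these two events, $|\hat\alpha-\bar\alpha|\leq c_\tau|\hat V|^{1/2}$.

\medskip
(c) Put $\Gamma_{lm}=\tr[(P'\Sigma^lP)(Q'\Omega^mQ)]$, so that $0\leq\Gamma_{lm}\leq\tr(P'\Sigma^lP)\|Q'\Omega^mQ\|$. The formula for Gaussian fourth moments gives
\[
\E[\tr U^2]=\E[(\tr U)^2]=\sum_l\Gamma_{ll}\leq G\omega^2,\qquad \var(\tr U^2)=2\sum_{l,m}\Gamma_{lm}\Gamma_{ml}\leq2G^2\omega^4 .
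\]
With a constant effect, $G(G-1)\hat V=\tr U^2-(\tr U)^2/G$. Hence
\[
\E|\hat V|\leq\frac{(\sqrt3\,G+1)\,\omega^2}{G(G-1)}\leq\frac{5\omega^2}{G}.
\]

\medskip
(d) Write $U$ as a linear function of a standard normal vector $\zeta$, rotated so that $\hat\alpha-\alpha=\sqrt v\,\zeta_1$. Then $\hat V/v=\zeta'H\zeta$ for a symmetric matrix $H$, and $\tr H=1$ by (a). Since $G(G-1)|\hat V|\leq\tr U'U$,
\[
\|H\|\leq\frac{\|\var(\operatorname{vec}U)\|}{G(G-1)v}\to0 .
\]
Deleting the first row and column of $H$ changes the quadratic form by $O_p(\|H\|)$. The remaining form $\xi$ is independent of $\zeta_1$, and its mean tends to one.

Take any subsequence along which $\var(\xi)\to\kappa^2\in[0,\infty]$. If $\kappa=0$, then $\xi\to1$ in probability. Otherwise $\xi$ is a weighted sum of independent chi-squared variables whose largest weight is negligible relative to its standard deviation, so Lyapunov's theorem applies. If $\kappa=\infty$, then $|\xi|\to\infty$ in probability and the coverage tends to one. If $\kappa<\infty$, the upper limit of the noncoverage probability is at most
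\[
\Pr(|1+\kappa Z_2|\leq\tau Z_1^2),
\]
for independent standard normals $Z_1$ and $Z_2$. Symmetry and unimodality give $\Pr(|1+\kappa Z_2|\leq y)\leq y/(1+y)$ for $0\leq y<1$, so this probability is at most $y$ for every $y\geq0$. Conditioning on $Z_1$ bounds the last display by $\tau\E[Z_1^2]=\tau$.
\end{proof}

\end{document}
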